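# The Price of Not Storing Samples in Continual Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual density ratio estimation (CDRE) tracks the ratio $p/q_t$ between the first and the latest distribution of a stream while seeing only the two most recent batches. Each estimate inherits the error of its predecessor, and it has not been known whether this can be avoided without keeping samples. We determine the minimax error of the problem. Suppose that a batch holds $n$ samples of $D$ bits, that the ratio lies in a bounded model described by $d$ bits, and that the estimator may record $M$ bits. Put $\kappa=\max\{1,nD/M\}$. Up to logarithms, and under a mild lower bound on $M$, the minimax $L^1$ error over $T$ steps is

$$\min\Big\{1,\ \sqrt{d/n}\,\min\{T,\kappa^{1/4}\}\Big\}.$$

Thus error must at first accumulate linearly, and chaining is optimal in that phase. The accumulation can then be stopped forever by storing a hash of synthetic samples. This costs a factor $\kappa^{1/4}$, where a replay buffer costs $\kappa^{1/2}$. If the $M$ bits can be overwritten at every step, the lower bound holds with $\kappa^{1/5}$, and we match it up to a polynomial in $D$ when $\kappa\le\sqrt{n/d}$.

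## 1 Introduction

A deployed model often has to be compared with data that can no longer be kept. Density ratios (Sugiyama et al., 2012) are a natural tool for the comparison, since they provide both importance weights and divergences. There are two established ways of maintaining the ratio between an original distribution $p$ and a drifting distribution $q_t$:

1) keep a replay buffer of samples from $p$, in which case accuracy is limited by the size of the buffer;
2) estimate the consecutive ratios $q_{t-1}/q_t$ and multiply them, in which case accuracy is limited by the number of factors.

The second approach is the CDRE framework of Y. Chen et al. (2021). Rhodes et al. (2020) use the same factorization offline. Y. Chen et al. prove asymptotic normality of a single update, and observe that the error of the previous estimate passes into the next one. This leaves the basic question about the framework open. Is the inherited error a defect of one algorithm, or is it the price of discarding the samples?

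Existing theory does not decide this. Memory and communication bounds in statistics typically concern samples from one fixed distribution (Shamir, 2014; M. Braverman et al., 2016; Pensia et al., 2026). X. Chen et al. (2022) bound the memory needed to learn a classifier for many tasks. Hinder et al. (2024) construct drifts that evade given windowing schemes, but do not consider estimators that maintain an arbitrary summary of the past. In CDRE every batch is seen twice, so sampling errors can cancel between steps, and the current batch carries much information about the discarded ones. A lower bound has to allow for both effects.

Our contributions are the following.

*i)* We prove that linear accumulation is unavoidable for every estimator until time $\kappa^{1/4}$, or $\kappa^{1/5}$ if memory can be overwritten. A chained estimator attains this rate.

*ii)* We introduce *hashed replay*, whose error does not depend on time, for every bounded finite model and every $p$. With memory only logarithmically larger than the model itself, the error is $\tilde O((dD/n)^{1/4})$. Together with *i)*, this determines the minimax rate for a record of $M$ bits.

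*iii)* We show that overwriting provably helps, and that the exponent $1/5$ cannot be improved in general.

Sec. 2 gives the basic estimator and the problem setting. Sec. 3 presents the upper and lower bounds, Sec. 4 draws consequences for applications, and Sec. 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Density ratio estimation by minimum distance

Let $\mathcal X=\{0,1\}^D$. A *model* is a set $\mathcal F$ of at most $2^d$ functions $\mathcal X\to[-1,1]$ that contains $0$. A network with bounded output and $d$ bits of weights is an example. For a distribution $q$ and a function $f$, write

$$q^f(x)=\frac{q(x)e^{f(x)}}{\mathbb E_q e^f},\qquad [f]_q=\min_{\vartheta\in\mathbb R}\mathbb E_q|f-\vartheta| .$$

The letters $c,C$ denote positive absolute constants. For $|f|,|g|\le4$,

$$c\,[f-g]_q\le\|q^f-q^g\|_1\le C\,[f-g]_q. \tag{1}$$

Our building block is the minimum distance method of Yatracos (1985). Put $\mathcal G=\mathcal F-\mathcal F$ and

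$$\mathcal H=\{\pm\mathbf 1[g-g'>\vartheta]:\ g,g'\in\mathcal G,\ \vartheta\in n^{-1}\mathbb Z\cap[-4,4]\},\qquad \|z\|_{\mathcal H}=\max_{h\in\mathcal H}\langle h,z\rangle .$$

Let the target be $\pi=q^{g^*}$ with $g^*\in\mathcal G$. Let $z\in\mathbb R^{\mathcal X}$ be any estimate of $\pi$, and let $\hat q$ be the empirical distribution of $n$ samples from $q$. If $d\ge\log_2 n$, a minimizer $\hat g\in\mathcal G$ of $\|\hat q^g-z\|_{\mathcal H}$ satisfies

$$\|q^{\hat g}-\pi\|_1\le4\|z-\pi\|_{\mathcal H}+\zeta,\qquad \mathbb E\zeta\le C\sqrt{d/n}. \tag{2}$$

Here $z$ may depend on the samples. Both facts are verified in Appx. A.

### 2.2 The problem setting

A stream $q_0=p,q_1,q_2,\dots$ is *realizable* if $p=q_t^{f_t}$ with $f_t\in\mathcal F$ for every $t$; we take $f_0=0$. Nothing else is assumed about $p$ or the drift. The batches $S_t\sim q_t^{\otimes n}$ are independent, with empirical distributions $\hat q_t$.

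At step $t\ge1$ the estimator sees $t$, $S_{t-1}$, $S_t$, its memory, and a random seed that is independent of the data. It outputs a function $\hat r_t$ and writes $W_t$. The seed and the computation within a step are free. We consider two kinds of memory.

- **Append-only.** All of $W_1,\dots,W_{t-1}$ can be read. For each seed, the whole record $(W_1,\dots,W_T)$ takes at most $2^M$ values.
- **Rewritable.** Only $W_{t-1}$ can be read, and each $W_t$ has $M$ bits. This includes the method of Y. Chen et al. with finite-precision weights.

The corresponding minimax errors are

$$\mathcal R^{\rm ap},\ \mathcal R^{\rm rw}=\sup_{\mathcal F}\ \inf_{\text{estimator}}\ \sup_{\text{realizable stream}}\ \sup_{t\le T}\ \mathbb E\,\|\hat r_t-p/q_t\|_{L^1(q_t)} .$$

Clearly $\mathcal R^{\rm rw}\le\mathcal R^{\rm ap}\le1$.

***Notations***: $L=\log_2(nD)$, and $\kappa=\max\{1,nD/M\}$ is the *compression factor*. We write $J(\nu,\nu')=\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|\nu)$.

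***Assumptions***: throughout, $D\ge\log_2n$ and $1200L\le d\le n$. Constants are not optimized.

Our estimators produce some $\hat g\in\mathcal G+\mathcal G$ and output $\hat r_t=e^{\hat g}/\mathbb E_{\hat q_t}e^{\hat g}$. The empirical normalization adds at most $C\sqrt{d/n}$ to the expected error. The seminorms $[\cdot]_{q_t}$ and $[\cdot]_p$ agree within a factor $e^2$. By (1), it therefore suffices to bound $\mathbb E[\hat g-f_t]_p$.

## 3 Minimax rates of CDRE

### 3.1 The basic form: chaining

Since $q_{j-1}=q_j^{f_j-f_{j-1}}$, each increment can be estimated by (2) with $z=\hat q_{j-1}$. The chained estimator records these increments, adds them, and projects the sum onto $\mathcal G$.

**Lemma 1.** *Started at any time $s$, chaining records $2d$ bits per step and produces $\hat g_{s,t}\in\mathcal G$ with*
$$\mathbb E[\hat g_{s,t}-(f_t-f_s)]_p\le C(t-s)\sqrt{d/n}.$$

### 3.2 Stopping the accumulation: hashed replay

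A replay buffer of $M$ bits holds $n/\kappa$ samples and gives error of order $\sqrt{d/n}\,\kappa^{1/2}$. It ignores the fact that, for the correct $f\in\mathcal F$, rejection sampling turns $S_t$ into fresh samples from $p$. We use these as side information in the sense of Wyner and Ziv (1976).

Fresh samples need not resemble the old ones point by point. We therefore replace the buffer by synthetic points from a fit that changes little under resampling. The fit is a form of regularized maximum entropy (Dudík et al., 2007).

Let $\upsilon$ be the uniform distribution on $\mathcal Y=\mathcal X\times\{\pm1\}$. A distribution $\nu$ on $\mathcal Y$ represents the signed measure $\mu(\nu)=2(\nu(\cdot,+1)-\nu(\cdot,-1))$. Given $\epsilon>0$, put $\beta=(D+1)/\epsilon$ and $\lambda=\ln|\mathcal H|/\epsilon$, and define

$$\nu_z=\arg\min_\nu\Big\{\frac1\beta\mathrm{KL}(\nu\|\upsilon)+\frac1\lambda\ln\sum_{h\in\mathcal H}e^{\lambda\langle h,\,z-\mu(\nu)\rangle}\Big\},\qquad\mu_z=\mu(\nu_z). \tag{3}$$

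**Lemma 2.** *Let $z,z',p$ be distributions on $\mathcal X$. Let $\hat p,\hat p'$ be independent empirical distributions of $N$ samples from $p$. Then*

*(a) $\|\mu_z-z\|_{\mathcal H}\le2\epsilon$;*

*(b) $J(\nu_z,\nu_{z'})\le8D\|z-z'\|_1$;*

*(c) $\mathbb EJ(\nu_{\hat p},\nu_p)$ and $\mathbb EJ(\nu_{\hat p},\nu_{\hat p'})$ are at most $CdD/(N\epsilon^2)$.*

The next lemma is a known coding principle (M. Braverman and Rao, 2011; Li and Anantharam, 2021).

**Lemma 3.** *Let $P,Q$ be positive distributions on a finite set. Using a shared seed, an encoder knowing only $P$ can draw $Z\sim P$ and write $b$ bits, from which a decoder knowing only $Q$ recovers $Z$ with failure probability at most $C(\mathrm{KL}(P\|Q)+1)/b$.*

Hashed replay draws $d/\epsilon^2$ points from the fit to $S_0$ and stores only their hash. At time $t$ it refits (3) for every candidate $f$, and decodes against the mixture of these fits. By Lemma 2(c), this takes about $d+d^2D/(n\epsilon^4)$ bits.

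**Theorem 1.** *If $M\ge CLd$, then for every model, hashed replay writes at most $M$ bits at the first step and nothing afterwards, and*
$$\mathbb E\|\hat r_t-p/q_t\|_{L^1(q_t)}\le C\sqrt{Ld/n}\;\kappa^{1/4}\qquad\text{for every }t\ge1 .$$

Three lines of work are close to this result.

1) Liberty et al. (2016) show that subsampling is an essentially optimal summary for itemset frequencies. Their decoder has no side information.
2) Andoni et al. (2019) show that more samples reduce the communication needed for closeness testing. They have no model class, so their sample sizes are exponential in $D$.
3) Private synthetic data (Hardt and Rothblum, 2010) can be made replicable (Bun et al., 2023), which suggests hashing a canonical summary. Lemma 2(c) gives the sharp average stability that we need, including when independent fits are far from identical.

### 3.3 Rewritable memory

Overwriting lets an estimator average the fits from many batches inside one linear sketch. We use a recursive form of CountSketch (Charikar et al., 2002; Indyk and Woodruff, 2005; V. Braverman and Ostrovsky, 2010).

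**Lemma 4.** *For every integer $R\ge1$ there is a random matrix $A$ with $O(RD^2)$ rows and integer entries bounded by $2^{3D}$, and a decoder $Az\mapsto\hat z$, such that for every $z\in\mathbb R^{\mathcal X}$,*
$$\mathbb E\min\{1,\|\hat z-z\|_{\mathcal H}\}\le CD\sqrt{d/R}\,\|z\|_1+2^{-D}.$$

**Theorem 2.** *If $\kappa\le\sqrt{n/d}$, then for every model there is an estimator with $M$ rewritable bits whose expected error is at most $CD^3\sqrt{d/n}\,\kappa^{1/5}$ at every time.*

### 3.4 Accumulation is unavoidable

The hard streams are gradual, sparse drifts in a log-linear family. Fix an integer $1\le\tau\le\sqrt{n/d}$, and let $m$ be the largest power of two not exceeding $n/(30L\tau^2)$. Cut $x$ into $D'=\lfloor D/\log_2m\rfloor$ blocks of $\log_2m$ bits, ignoring leftover bits. Let $\phi(x)\in\{\pm1\}^K$ list the nonconstant parities within each block, so $K=D'(m-1)$. Put $P_\theta\propto e^{\langle\theta,\phi\rangle}$.

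Write $\langle\theta,\phi\rangle_j$ for the contribution of block $j$, and let
$$B(\theta)=\exp\big(2\max_{j,x}|\langle\theta,\phi(x)\rangle_j|\big).$$
Under $P_\theta$ the blocks are independent, and each block value has probability between $1/(B(\theta)m)$ and $B(\theta)/m$.

Let $\gamma$ be a small absolute constant, and set
$$\delta=\frac{\gamma}{L\sqrt n},\qquad\rho=\frac{\tau}{\sqrt n},\qquad1\le k\le\frac d{1200L}.$$
Draw independently $a\sim\mathcal N(0,\rho^2I_K)$, uniform indices $i_1,\dots,i_k\in[K]$, and uniform signs $\sigma_1,\dots,\sigma_k$. The stream is

$$q_t=P_{a+(\tau-t)\delta v}\quad(0\le t\le\tau),\qquad v=\sum_{b=1}^k\sigma_be_{i_b}. \tag{4}$$

In the next two lemmas the estimator is deterministic, and $W_{<\tau}=(W_1,\dots,W_{\tau-1})$ takes at most $2^{M_\tau}$ values, where $M_\tau=nD/\tau^4$. Its *view* at time $\tau$ is $\mathcal V=(W_{<\tau},S_{\tau-1},S_\tau)$.

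**Lemma 5.** *Let $1\le s<\tau$, fix $S_s=y$, and let $S_t\sim P_{\theta_t}^{\otimes n}$ independently for $t<s$. Put*
$$\xi_t=\sum_{x\in S_t}\big(\phi(x)-\mathbb E_{P_{\theta_t}}\phi\big),\qquad I_i(\theta_{<s},y)=\mathbb E\Big(\mathbb E\Big[\sum_{t<s}\xi_{t,i}\,\Big|\,W_{\le s}\Big]\Big)^2 .$$
*Then $\sum_iI_i(\theta_{<s},y)\le40\,nM_\tau\max_{t<s}B(\theta_t)$.*

Here $I_i$ is the Fisher information in the record about a common shift of all past batches in direction $i$. The lemma extends the trace bounds of Barnes et al. (2020) to steps that share a batch. The bound does not grow with $s$.

**Lemma 6.** *Fix $b$. Conditionally on $(a,i_{1:k},\sigma)$, compare the law of $\mathcal V$ under (4) with its law when the term $\sigma_be_{i_b}$ is deleted from $v$. The expected total variation distance is at most $C\gamma$.*

The proof erases the drift one step at a time, each time moving the entire past to the present level. It is related to the argument for the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004).

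**Theorem 3.** *Let $\Psi_j=\min\{1,\sqrt{d/n}\,\min\{T,\kappa^{1/j}\}\}$. For all $M,T\ge1$,*
$$\mathcal R^{\rm ap}\ge cL^{-3/2}\,\Psi_4,\qquad\mathcal R^{\rm rw}\ge cL^{-3/2}\,\Psi_5 .$$

Taking the better of chaining and Theorem 1 or 2 gives the main result.

**Corollary 1 (minimax rates).**

*(a) If $M\ge Cd\,(L+\min\{T,\kappa^{1/4}\})$, then $cL^{-3/2}\Psi_4\le\mathcal R^{\rm ap}\le CL^{1/2}\Psi_4$.*

*(b) If $T\le\kappa^{1/5}$ and $M\ge2dT$, then both minimax errors equal $\min\{1,T\sqrt{d/n}\}$ within a factor $CL^{3/2}$.*

*(c) If $\kappa\le\sqrt{n/d}$, then $cL^{-3/2}\Psi_5\le\mathcal R^{\rm rw}\le CD^3\Psi_5$.*

One might expect the errors of successive steps to add up like a random walk, giving growth $\sqrt T$. Part (b) shows that no estimator achieves this for all models. When $D$ is polylogarithmic in $n$, part (c) is also tight up to logarithms, and the two kinds of memory have different rates.

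## 4 Applications

We return to the three applications proposed by Y. Chen et al.

### 4.1 Backwards covariate shift

Our loss equals $\sup_{|\ell|\le1}|\mathbb E_{q_t}[\hat r_t\ell]-\mathbb E_p\ell|$. Corollary 1 therefore gives the best achievable uniform bias of importance-weighted risks. With $M=CLd$, Theorem 1 makes this bias $O((LdD/n)^{1/4})$ at all times. A replay buffer of the same size has no guarantee that tends to zero.

### 4.2 Tracing distribution shifts

Let $\varphi$ be convex on $(0,\infty)$. It is Lipschitz on $[e^{-8},e^8]$, which contains all our true and estimated ratios. By uniform convergence over $\mathcal G+\mathcal G$, the plug-in value $\mathbb E_{\hat q_t}\varphi(\hat r_t)$ estimates the divergence $\mathbb E_{q_t}\varphi(p/q_t)$ at the rates of Lemma 1 and Theorems 1 and 2. The constant depends only on $\varphi$. In particular, the KL divergence from the original distribution can be traced indefinitely with a fixed batch size.

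### 4.3 Evaluating generative models in continual learning

An evaluator that receives $n$ samples after each task should at least notice when the generator has degraded. The same barrier applies to this weaker goal.

**Corollary 2.** *Let $\tau\le\min\{\sqrt{n/d},\kappa^{1/5}\}$ be a positive integer. There is a model for which no evaluator with $M$ rewritable bits can do both of the following at time $\tau$, each with probability at least $2/3$: accept every stationary stream, and reject every realizable stream with $\|p-q_\tau\|_1\ge c\tau/(L\sqrt n)$.*

For example, take $d$ of order $L$ and $M\le D/n^{3/2}$. Within $\sqrt n$ tasks, a generator can drift unnoticed by $cL^{-3/2}$ in total variation. An evaluator holding the original batch would detect a drift of order $\sqrt{L/n}$.

## 5 Conclusion and discussion

Inherited error is a property of the CDRE problem itself. It is unavoidable for a number of steps determined by the compression factor, and it can be stopped after that.

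Our results have four limitations.

- They are worst-case over models. A log-linear model with few features can simply store its feature means.
- The upper bounds assume realizable, bounded ratios. They do not address the advantage of chaining for nearly disjoint distributions.
- The estimators use a long data-independent seed and are not computationally efficient.
- For rewritable memory and $T>\kappa^{1/5}$, a gap remains when $D$ is large or $\kappa>\sqrt{n/d}$. There the exponents in our lower and upper bounds are $1/5$ and $1/4$.

## A Proofs for the basic estimator and chaining

We repeatedly use Hoeffding's maximal inequality: over $e^{O(d)}$ uniformly bounded functions, the largest deviation of a mean of $N$ independent samples has expectation at most $C\sqrt{d/N}$. Note that $\ln|\mathcal H|\le Cd$. In all upper bounds we may assume that $n/d$ exceeds a large constant, since otherwise they are trivial.

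**Proof of (1).** For arbitrary $f,g$,
$$\|q^f-q^g\|_1\le2\,\mathbb E_q|e^f-e^g|\,/\,\mathbb E_qe^f. \tag{5}$$
Adding the optimal constant to $g$ gives the upper bound. For the lower bound, put $\tilde f=f-\ln\mathbb E_qe^f$ and define $\tilde g$ likewise. Then $\|q^f-q^g\|_1=\mathbb E_q|e^{\tilde f}-e^{\tilde g}|\ge e^{-8}\mathbb E_q|\tilde f-\tilde g|$. ∎

**Proof of (2).** Let $g,g'\in\mathcal G$. On the support of $q$, the set $\{q^g>q^{g'}\}$ has the form $\{g-g'>\vartheta\}$ with $|\vartheta|\le4$. Rounding $\vartheta$ to the grid affects only points where the two densities agree within a factor $e^{1/n}$. Hence
$$\|q^g-q^{g'}\|_1\le2\|q^g-q^{g'}\|_{\mathcal H}+C/n.$$

Let $\zeta_0=\max_g\|\hat q^g-q^g\|_{\mathcal H}$. Each $\langle h,\hat q^g\rangle$ is a ratio of bounded empirical means with denominator at least $e^{-2}$, so $\mathbb E\zeta_0\le C\sqrt{d/n}$. Minimality of $\hat g$ gives $\|q^{\hat g}-\pi\|_{\mathcal H}\le2\|z-\pi\|_{\mathcal H}+2\zeta_0$. ∎

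**Proof of Lemma 1.** Put $g_j=f_j-f_{j-1}$. By (1) and (2), the recorded increments $\hat g_j\in\mathcal G$ satisfy $\mathbb E[\hat g_j-g_j]_p\le C\sqrt{d/n}$. Let $\hat g_{s,t}$ minimize $[g-\sum_{s<j\le t}\hat g_j]_{\hat q_t}$ over $g\in\mathcal G$. Since $f_t-f_s\in\mathcal G$,
$$[\hat g_{s,t}-(f_t-f_s)]_{\hat q_t}\le2\sum_{s<j\le t}[\hat g_j-g_j]_{\hat q_t}.$$
Discretizing the constant in the seminorm shows that $\mathbb E\max_{g\in\mathcal G-\mathcal G}|[g]_{\hat q_t}-[g]_{q_t}|\le C\sqrt{d/n}$. Apply this to each term. ∎

## B Proofs for hashed replay

**Proof of Lemma 2.** Let $V(z)$ be the minimum in (3), defined for all $z\in\mathbb R^{\mathcal X}$. The first term of the objective lies in $[0,\epsilon]$. The second lies between $\|z-\mu(\nu)\|_{\mathcal H}$ and this quantity plus $\epsilon$.

If $\|z\|_1\le2$, some $\nu$ has $\mu(\nu)=z$: put mass $|z(x)|/2$ on $(x,\operatorname{sign}z(x))$ and spread the rest uniformly. Hence $\|\mu_z-z\|_{\mathcal H}\le V(z)\le2\epsilon$, which proves (a).

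Let $w_z$ be the distribution on $\mathcal H$ proportional to $e^{\lambda\langle h,z-\mu_z\rangle}$, and put $h_z=\sum_hw_z(h)h$. The first-order condition for (3) is $\nu_z(x,s)\propto e^{2\beta sh_z(x)}$. Consequently
$$J(\nu_z,\nu_{z'})=\beta\langle h_z-h_{z'},\mu_z-\mu_{z'}\rangle,\qquad J(w_z,w_{z'})=\lambda\langle h_z-h_{z'},z-z'-\mu_z+\mu_{z'}\rangle .$$
Combining the two,
$$\beta^{-1}J(\nu_z,\nu_{z'})+\lambda^{-1}J(w_z,w_{z'})=\langle h_z-h_{z'},z-z'\rangle. \tag{6}$$

(b) Bound the second term of the objective for $z'$ below by its tangent at $z-\mu_z$. Since $\nu_z$ minimizes $\beta^{-1}\mathrm{KL}(\nu\|\upsilon)-\langle h_z,\mu(\nu)\rangle$, this gives
$$V(z')\ge V(z)+\langle h_z,z'-z\rangle.$$
For a distribution $z$, take $z'=z\pm\mathbf 1_{\{x\}}$, which has $\ell_1$ norm at most $2$. We obtain $|h_z(x)|\le2\epsilon$. For two distributions, (6) now gives $J(\nu_z,\nu_{z'})\le4\beta\epsilon\|z-z'\|_1$.

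(c) Put $\Delta=\hat p-p$ and $U=\langle h_{\hat p}-h_p,\Delta\rangle$. By (6), $\mathrm{KL}(w_{\hat p}\|w_p)\le\lambda U$. The Donsker–Varadhan inequality gives
$$2\lambda U+2\lambda\langle h_p,\Delta\rangle=2\lambda\langle h_{\hat p},\Delta\rangle\le\lambda U+\ln\sum_hw_p(h)e^{2\lambda\langle h,\Delta\rangle}.$$
Take expectations. The weights $w_p$ are deterministic and $\mathbb E\Delta=0$. Jensen's inequality and Hoeffding's lemma therefore give $\mathbb EU\le\lambda/(2N)$.

By independence, $\mathbb E\langle h_{\hat p}-h_{\hat p'},\hat p-\hat p'\rangle=2\mathbb EU$. By (6), both expectations in (c) are at most $\beta\lambda/N$. ∎

**Proof of Lemma 3.** The seed assigns to every point $z$ an independent standard exponential variable $E_z$ and an independent uniform $b$-bit label. The encoder takes $Z=\arg\min_zE_z/P(z)$ and writes its label. The decoder minimizes $E_z/Q(z)$ among points with that label.

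We have $Z\sim P$, and $U=E_Z/P(Z)$ is standard exponential and independent of $Z$. Given $(Z,U)$, the variables $E_z-UP(z)$ for $z\ne Z$ are standard exponential. A given $z\ne Z$ thus has the same label and beats $Z$ with probability at most $2^{-b}Q(z)UP(Z)/Q(Z)$.

Put $Y=\log_2(P(Z)/Q(Z))$. The failure probability is at most
$$\mathbb E\min\{1,2^{Y-b}\}\le2^{-b/2}+2\,\mathbb EY_+/b.$$
Finally $\mathbb E2^{-Y}=1$ implies $\mathbb EY_-\le1$, so $\mathbb EY_+\le\mathrm{KL}(P\|Q)/\ln2+1$. ∎

**Proof of Theorem 1.** With $C_1$ a large constant, set
$$\ell=\lceil8L\rceil,\quad\epsilon=C_1\sqrt{\ell d/n}\,\kappa^{1/4},\quad N=\lfloor n/(20\ell)\rfloor,\quad k=\lceil d/\epsilon^2\rceil,\quad b=\lfloor M/\ell\rfloor .$$
We may assume $\epsilon\le1$. Split each batch into $\ell$ parts of size $\lfloor n/\ell\rfloor$, and run $\ell$ independent copies of the following scheme.

*Encoding.* Let $\hat p$ be the empirical distribution of $N$ points from this copy's part of $S_0$. Apply Lemma 3 to $P=\nu_{\hat p}^{\otimes k}$, and store the $b$ bits.

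*Decoding at time $t$.* For each $f\in\mathcal F$, accept each point $x$ of this copy's part of $S_t$ with probability $e^{f(x)-1}\ge e^{-2}$. Let $\hat p_f$ be the empirical distribution of the first $N$ accepted points, or an arbitrary distribution if there are fewer. Decode with
$$Q=|\mathcal F|^{-1}\sum_{f\in\mathcal F}\nu_{\hat p_f}^{\otimes k}.$$
From the decoded points $(x_j,s_j)$, form $z=\frac2k\sum_js_j\mathbf 1_{\{x_j\}}$.

*Analysis.* For $f=f_t$, at least $N$ points are accepted with probability at least $0.99$. Conditionally on this event they are independent samples from $p$, independent of $\hat p$. Since $Q\ge2^{-d}\nu_{\hat p_{f_t}}^{\otimes k}$, Lemma 2(c) gives, conditionally on the same event,
$$\mathbb E\,\mathrm{KL}(P\|Q)\le d+\frac{CkdD}{N\epsilon^2}\le d+\frac{C\ell d^2D}{n\epsilon^4}\le d+\frac{CM}{C_1^4\ell}.$$
For $C_1$ and $M/(Ld)$ large enough, decoding therefore succeeds with probability at least $0.9$.

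Let $z^*$ be formed in the same way from the encoder's points. Its mean given $\hat p$ is $\mu_{\hat p}$, so
$$\mathbb E\|z^*-p\|_{\mathcal H}\le C\sqrt{d/k}+2\epsilon+C\sqrt{d/N}\le C\epsilon .$$
Each copy thus has $\|z-p\|_{\mathcal H}\le C_2\epsilon$ with probability at least $3/4$. More than half of the copies do so with probability at least $1-e^{-\ell/8}\ge1-1/n$.

Among the $\ell$ decoded vectors, select the centre of the smallest $\|\cdot\|_{\mathcal H}$-ball that contains more than half of them. On the event just described, it is within $3C_2\epsilon$ of $p$. It is always within $3$ of $p$. Now apply (2). ∎

## C Proofs for rewritable memory

**Proof of Lemma 4.** We first describe one level. Hash $\mathcal X$ uniformly into $R$ buckets with independent random signs, and store the signed bucket sums of $z$. This estimates each $z(x)$ with a symmetric error whose mean absolute value is at most $\|z\|_1/R$. Repeat $CD$ times.

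By Markov's and Hoeffding's inequalities, the following holds with probability at least $1-2^{-4D}$. For every $x$, the interquartile interval of the estimates contains $z(x)$ and has length at most $16\|z\|_1/R$. Let $y(x)$ be the point of this interval nearest to zero. On that event,
$$|z(x)-y(x)|\le\min\{|z(x)|,\,16\|z\|_1/R\},\qquad\text{hence}\qquad\|z-y\|_2\le4\|z\|_1/\sqrt R. \tag{7}$$

Take independent copies $A_j$ of this sketch for $0\le j<3D$. Take also independent diagonal matrices $B_j$ whose diagonal entries are independent and uniform on $\{0,2\}$. Store $A_jB_{j-1}\cdots B_0z$ for every $j$.

Define $z_0=z$, let $y_j$ be decoded from $A_jz_j$, and put $z_{j+1}=B_j(z_j-y_j)$. By linearity, the decoder can compute $A_jz_j$ from the stored values and $y_0,\dots,y_{j-1}$. It outputs $\hat z=\sum_jy_j$, and
$$z-\hat z=\sum_j(I-B_j)(z_j-y_j)+z_{3D}.$$

Since $z_j$ is independent of $A_j$, (7) holds at all levels except with probability $3D2^{-4D}$. In that case supports do not grow, so $z_{3D}=0$ unless some coordinate survives every $B_j$. The latter has probability at most $2^{-2D}$. The two probabilities sum to at most $2^{-D}$.

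Let $G_j$ be the event that (7) holds at levels $0,\dots,j$. Induction gives $\mathbb E[\mathbf 1_{G_j}\|z_j\|_1]\le\|z\|_1$. The diagonal of $I-B_j$ consists of uniform signs independent of $G_j$ and $z_j-y_j$. Therefore
$$\mathbb E\big[\mathbf 1_{G_j}\|(I-B_j)(z_j-y_j)\|_{\mathcal H}\big]\le C\sqrt{d/R}\,\|z\|_1 .$$
Sum over $j$. ∎

**Proof of Theorem 2.** Put $\tau=\lceil\kappa^{1/5}\rceil$ and $R=\lfloor cM/D^3\rfloor$, and use $\epsilon=\tau\sqrt{d/n}$ in (3). We have $M\ge nD/\kappa\ge D\sqrt{nd}$. If $R=0$ the claimed bound is therefore trivial, so assume $R\ge1$. Divide time into epochs $(s,s+\tau]$, where $s$ is a multiple of $\tau$, and split every batch in half.

*Step 1: approximate samples from $p$.* On the first halves, run hashed replay with $M/2$ bits, and restart chaining at each $s$. Let $\tilde f_s$ be the output of hashed replay at time $s$, with $\tilde f_0=0$. For $s<t\le s+\tau$ define
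$$\pi_s=q_s^{\tilde f_s}=q_t^{\tilde f_s+f_t-f_s},\qquad p_t=q_t^{\tilde f_s+\hat g_{s,t}}.$$
Then $\pi_0=p$. Lemma 1, Theorem 1 and $\sqrt{d/n}\le1/\kappa$ give
$$\mathbb E\|p_t-\pi_s\|_1\le C\epsilon,\qquad\mathbb E\|p_t-p\|_1\le C\sqrt{Ld/n}\,\kappa^{1/4}\le C\sqrt L\,\tau^{-3}. \tag{8}$$

Rejection sampling from the second half of $S_t$ yields $N=\lfloor cn\rfloor$ samples from $p_t$, with empirical distribution $\hat p_t$. An estimate will use the samples of at most two epochs. A shortage of accepted points in those epochs has probability at most $2\tau e^{-c'n}\le C/\sqrt n$. At this additive cost, we analyse the procedure as if the samples were always available.

*Step 2: the estimator.* Put $\bar\mu_s=\tau^{-1}\sum_{s<t\le s+\tau}\mu_{\hat p_t}$. Accumulate $A\bar\mu_s$ during each epoch, and keep $A\bar\mu_0$ forever. By Lemma 2(a) and (8), both $\bar\mu_s$ and $\hat p_{s+\tau}$ are within $C\epsilon$ of $\pi_s$ in expected $\|\cdot\|_{\mathcal H}$. Hence
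$$\mathbb E\|(\bar\mu_0-\bar\mu_s)+\hat p_{s+\tau}-p\|_{\mathcal H}\le C\epsilon. \tag{9}$$
At time $s+\tau$, decode $\bar\mu_0-\bar\mu_s$ by Lemma 4, add $\hat p_{s+\tau}$, and apply (2) to obtain $\hat f_{s+\tau}$. Put $\hat f_0=0$. At each time $t\in(s,s+\tau]$, output $\hat f_s+\hat g_{s,t}$.

Round each $\mu_{\hat p_t}$ to multiples of $2^{-3D}$ before sketching. This changes it by at most $2^{-2D}\le n^{-2}$ in $\ell_1$, and makes each counter $O(D)$ bits long. The memory used besides hashed replay is $O(RD^3+\tau d)$, which is at most $M/2$.

*Step 3: the sketched vector is small.* Let $s\ge\tau$. Conditionally on all the $p_t$, couple each sample maximally with an independent draw from $p$. This gives independent empirical distributions $\hat p^*_t$ of $p$, with $\mathbb E\|\hat p_t-\hat p_t^*\|_1\le\mathbb E\|p_t-p\|_1$. By Lemma 2(b), Pinsker's inequality, (8) and $L\le2D$,
$$\mathbb E\|\nu_{\hat p_t}-\nu_{\hat p^*_t}\|_1\le CD\tau^{-3/2}.$$

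The vectors $u_t=\sqrt{\nu_{\hat p_t^*}}-\sqrt{\nu_p}$ are i.i.d., and $\mathbb E\|u_t\|_2^2\le CD/\tau^2$ by Lemma 2(c). Since $\nu_{\hat p_t^*}=\nu_p+2\sqrt{\nu_p}\,u_t+u_t^2$, Cauchy–Schwarz gives
$$\mathbb E\Big\|\frac1\tau\sum_{t=1}^\tau(\nu_{\hat p_t^*}-\nu_{\hat p_{s+t}^*})\Big\|_1\le2\,\mathbb E\Big\|\frac1\tau\sum_{t=1}^\tau(u_t-u_{s+t})\Big\|_2+\frac{CD}{\tau^2}\le CD\tau^{-3/2}.$$
Thus $\mathbb E\|\bar\mu_0-\bar\mu_s\|_1\le CD\tau^{-3/2}$.

This vector is independent of $A$, and $\sqrt{d/R}\le CD\sqrt{d/n}\,\tau^{5/2}$. By Lemma 4, its decoding error truncated at $1$ has expectation at most $CD^3\epsilon$. Truncation is harmless because the left side of (2) is at most $2$. Combining (9), (2) and Lemma 1 proves the theorem. ∎

## D Proof of the lower bound

Put $\varepsilon=\sqrt k\,\tau\delta$. The choices in Sec. 3.4 imply
$$\frac nm\ge30L,\qquad m\rho^2\le\frac1L,\qquad\varepsilon^2\le\frac{\gamma^2}{L^3},\qquad\max\Big\{10k,\ \frac{nD}{240L^2\tau^2}\Big\}\le K\le2^L. \tag{10}$$

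**Proof of Lemma 5.** Write $W=W_{\le s}$ and $B=\max_{t<s}B(\theta_t)$. Let $\mathcal E$ be the set of times $t<s$ of one parity, and let $O$ collect the batches of the other parity.

*Orthogonality.* Each step reads at most one batch indexed by $\mathcal E$. Given $O$, the event $\{W=w\}$ is therefore a product of events $\{S_t\in\mathcal C_t\}$ over $t\in\mathcal E$. The set $\mathcal C_t$ depends only on $O$ and $w_{\le t+1}$.

It follows that $\bar\xi_t=\mathbb E[\xi_t\mid W,O]$ is a function of $(W_{\le t+1},O)$. Also $\mathbb E[\bar\xi_t\mid W_{\le t-1},O]=0$, because $S_t$ is independent of $(W_{\le t-1},O)$. So the vectors $\bar\xi_t$, $t\in\mathcal E$, are orthogonal in $L^2$. The product structure also gives
$$\sum_{t\in\mathcal E}\mathbb E\ln\frac1{P_{\theta_t}^{\otimes n}(\mathcal C_t)}=H(W\mid O)\le M_\tau. \tag{11}$$

*One batch.* Fix $t\in\mathcal E$. Let $\pi_j$ be the law of block $j$ under $P_{\theta_t}$, let $\hat\pi_j$ be its empirical law in $S_t$, and put $\bar\pi_j=\mathbb E[\hat\pi_j\mid W,O]$. The divergence of $P_{\theta_t}^{\otimes n}(\cdot\mid\mathcal C_t)$ from $P_{\theta_t}^{\otimes n}$ is $\ln(1/P_{\theta_t}^{\otimes n}(\mathcal C_t))$. Superadditivity of KL with respect to a product measure, followed by convexity, yields
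$$\ln\frac1{P_{\theta_t}^{\otimes n}(\mathcal C_t)}\ge n\sum_j\mathrm{KL}(\bar\pi_j\|\pi_j)\ge n\sum_j\|\sqrt{\bar\pi_j}-\sqrt{\pi_j}\|_2^2 .$$
By Parseval's identity, $\|\bar\xi_t\|_2^2=n^2m\sum_j\|\bar\pi_j-\pi_j\|_2^2$.

Every cell satisfies $\pi\le B/m$. Separating the cases $\bar\pi\le4B/m$ and $\bar\pi>4B/m$ gives
$$(\bar\pi-\pi)^2\le\frac{9B}m(\sqrt{\bar\pi}-\sqrt\pi)^2+2\Big(\bar\pi-\frac{2B}m\Big)_+ .$$
By Jensen's and Chernoff's inequalities,
$$\mathbb E(\bar\pi-2B/m)_+\le\mathbb P(\hat\pi>2B/m)\le e^{-n/(3m)}\le e^{-10L}.$$

*Summation.* Using orthogonality, (11) and $nM_\tau\ge1$,
$$\mathbb E\Big\|\sum_{t\in\mathcal E}\bar\xi_t\Big\|_2^2\le9BnM_\tau+2\tau n^2m^2D'e^{-10L}\le10BnM_\tau .$$
Removing the conditioning on $O$ can only decrease the left side. Adding the two parities costs a factor $4$. ∎

**Proof of Lemma 6.** Write $i=i_b$, condition on the sign $\sigma_b$, and put $\eta_t=a+(\tau-t)\delta(v-\sigma_be_i)$. The index $i$ is uniform and independent of $\eta$.

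A *profile* $\alpha=(\alpha_0,\dots,\alpha_\tau)$ specifies the stream $P_{\eta_t+\alpha_te_i}$. Let $\operatorname{dist}(\alpha,\alpha')$ be the total variation distance between the resulting laws of $\mathcal V$, averaged over $(\eta,i)$. It satisfies the triangle inequality.

*Claim.* Let $1\le s<\tau$. Suppose that $\alpha$ and $\alpha'$ agree for $t\ge s$, and that for $t<s$ they equal the constants $u_0$ and $\alpha_s$ respectively. If $|u_0-\alpha_s|\le\delta$ and $|u_0|,|\alpha_s|\le\tau\delta$, then
$$\operatorname{dist}(\alpha,\alpha')\le C\delta\sqrt{nM_\tau/K}. \tag{12}$$

The view is a function of $(W_{\le s},S_s)$ and the later batches. The batches from time $s$ on have the same law under both profiles. So it suffices to compare the laws of $W_{\le s}$ given $S_s=y$.

Let the common past level $u$ vary between $u_0$ and $\alpha_s$. The score in $u$ is $\sum_{t<s}\xi_{t,i}$, so
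$$\sum_w|\partial_u\mathbb P_u(W_{\le s}=w)|\le I_i(\eta_{<s}+ue_i,y)^{1/2}.$$
It remains to show, for each such $u$, that $\mathbb EI_i(\eta_{<s}+ue_i,y)\le CnM_\tau/K$ when $y\sim P_{\eta_s+\alpha_se_i}^{\otimes n}$.

We make two changes of measure, so that the arguments of $I_i$ no longer depend on $i$. First rename $a+ue_i$ as $a$. The likelihood ratio is at most $e^{ua_i/\rho^2}$. Then replace the law of $y$, which is now $P^{\otimes n}_{\eta_s+(\alpha_s-u)e_i}$, by $P_{\eta_s}^{\otimes n}$. By Jensen's inequality the likelihood ratio is at most $e^{(\alpha_s-u)\xi_{s,i}}$, where $\xi_s$ is the feature sum of $y$ centred under $P_{\eta_s}$. Averaging over $i$ and applying Lemma 5 bounds the required expectation by
$$\frac{40nM_\tau}K\ \mathbb E\Big[\max_tB(\eta_t)\cdot\max_ie^{ua_i/\rho^2}\cdot\max_ie^{(\alpha_s-u)\xi_{s,i}}\Big].$$

Each of the three factors is at most $\exp(2\max_l|Z_l|)$, for at most $2^{3L}$ centred sub-Gaussian variables $Z_l$ with variance proxy at most $2/L$. For the first factor the proxy is $m\rho^2+\varepsilon^2$, using the randomness of $a$ and of the other signs. For the other two it is $n\delta^2$. For any such family,
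$$\mathbb Ee^{6\max_l|Z_l|}\le\Big(\sum_l\mathbb Ee^{6L|Z_l|}\Big)^{1/L}\le\big(2^{3L+1}e^{36L}\big)^{1/L}\le C. \tag{13}$$
Hölder's inequality now proves (12).

*Erasing the drift.* Consider the profiles $\alpha^{(s)}_t=\sigma_b\delta(\tau-\max\{t,s\})$ for $0\le s\le\tau-1$. The first is the true stream, and consecutive ones satisfy the claim. The last is $(\sigma_b\delta,\dots,\sigma_b\delta,0)$.

Change its entry at time $\tau-1$ to zero. This costs at most $\delta\sqrt n$ by Pinsker's inequality. If $\tau\ge2$, one more use of (12) with $s=\tau-1$ reaches the zero profile. By (10), the total distance is at most
$$C\tau\delta\sqrt{nM_\tau/K}+\delta\sqrt n\le CL\delta\sqrt n=C\gamma .\qquad∎$$

**Proof of Theorem 3.** Take $\tau=\lfloor\min\{T,\sqrt{n/d},\kappa^{1/j}\}\rfloor$, with $j=4$ for append-only memory and $j=5$ for rewritable memory. Take $k=\lfloor d/(1200L)\rfloor$. We bound the error at time $\tau$ averaged over a random stream, so we may fix the seed.

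If $\tau=1$, the record $W_{<\tau}$ is empty. Otherwise it takes at most $2^M$ values in the first case and $2^{\tau M}$ in the second. In every case this is at most $2^{M_\tau}$.

*Step 1: a bounded model.* Let $g_v=\tau\delta\langle v,\phi\rangle$, and let $f_v$ be $g_v$ clipped to $[-1,1]$. Let $\mathcal F$ consist of all functions $(t/\tau)f_v$ with $0\le t\le\tau$. Then $|\mathcal F|\le(\tau+1)(2K)^k\le2^d$.

Use the stream $q_t=(P_a)^{(1-t/\tau)f_v}$, held constant after time $\tau$. It is realizable, with $q_\tau=P_a$ and $p=(P_a)^{f_v}$. Replacing $f_v$ by $g_v$ gives (4).

For fixed $x$ and fixed indices, $g_v(x)$ is a sum of random signs with variance $\varepsilon^2$. Hence
$$\mathbb E\big[e^{|g_v(x)|}\mathbf 1\{|g_v(x)|>1\}\big]\le Ce^{-1/(4\varepsilon^2)}.$$
By (5), the laws of all the data under the clipped stream and under (4) have expected distance at most $Cn^2e^{-1/(4\varepsilon^2)}$. By (10), this is at most $\varepsilon^2$ for small $\gamma$. Likewise $\mathbb E\,\mathbb E_{P_a}|f_v-g_v|\le\varepsilon^2$.

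By Lemma 6 and the triangle inequality, flipping $\sigma_b$ therefore changes the conditional law of $\mathcal V$ under the clipped stream by at most $C\gamma$ in expected total variation. Choose $\gamma$ so that this is at most $0.2$.

*Step 2: many signs remain unknown.* Let $\mathcal I=(\mathcal V,a,i_{1:k})$. The expected total variation just bounded equals $\mathbb E|\mathbb E[\sigma_b\mid\mathcal I,\sigma_{-b}]|$. Hence $\mathbb E|\mathbb E[\sigma_b\mid\mathcal I]|\le0.2$.

Draw $\sigma'$ from the posterior given $\mathcal I$, conditionally independently of $\sigma$. Define $v'$ and $p'$ from it. Then $\mathbb P(\sigma_b\ne\sigma_b')\ge0.4$. The index $i_b$ coincides with another index with probability at most $k/K\le0.1$. Let $Y\le k$ count the $b$ for which $i_b$ is not repeated and $\sigma_b\ne\sigma'_b$. Then $\mathbb EY\ge0.3k$ and $\|v-v'\|_2^2\ge4Y$.

*Step 3: from signs to loss.* Draw $x,x'$ independently from $P_a$, and put
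$$U=(g_v-g_{v'})(x)-(g_v-g_{v'})(x').$$
The blocks are independent, and the parities are orthonormal under the uniform law. Hence $\operatorname{Var}_{P_a}\langle v-v',\phi\rangle\ge\|v-v'\|_2^2/B(a)$. By Cauchy–Schwarz and (13),
$$\mathbb E[Y/B(a)]\ge(\mathbb EY)^2/(k\,\mathbb EB(a))\ge ck,$$
so $\mathbb EU^2\ge c\varepsilon^2$.

Each of the four terms of $U$ is marginally a sum of uniform signs with variance $\varepsilon^2$, so $\mathbb EU^4\le C\varepsilon^4$. By Hölder's inequality,
$$2\,\mathbb E[g_v-g_{v'}]_{P_a}\ge\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge c\varepsilon .$$

The measure $\hat r_\tau q_\tau$ is a function of $\mathcal I$, so it has the same expected distance to $p$ as to $p'$. Using (1) and Step 1,
$$2\,\mathbb E\|\hat r_\tau q_\tau-p\|_1\ge\mathbb E\|p-p'\|_1\ge c\,\mathbb E[f_v-f_{v'}]_{P_a}\ge c\varepsilon-C\varepsilon^2 .$$
The constants here do not depend on $\gamma$, so the right side is at least $c\varepsilon/2$ for small $\gamma$. With $\gamma$ now fixed, $\varepsilon\ge cL^{-3/2}\tau\sqrt{d/n}\ge c'L^{-3/2}\Psi_j$. ∎

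**Proof of Corollary 1.** The lower bounds are Theorem 3. For the upper bounds, use Lemma 1 when $T\le\kappa^{1/j}$, and Theorem 1 or 2 otherwise. Chaining needs $2dT$ bits, which each hypothesis provides in that range. In (c) this follows from $M\ge D\sqrt{nd}$. ∎

**Proof of Corollary 2.** Use (4) with $k=1$. No clipping is needed, since $\tau\delta\le1$, and deleting the single drift term leaves a stationary stream. By (1), $\|p-q_\tau\|_1\ge c\tau\delta/B(a)$. By (13), $B(a)\le C$ with probability at least $1/2$.

An evaluator with both properties would thus separate the two views by at least $1/6$ in total variation, on average over the streams and the seed. For small $\gamma$ this contradicts Lemma 6. ∎
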